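# Tight limits on the choice of layers in layered-step interior-point algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

At each iteration, the algorithm of Megiddo, Mizuno and Tsuchiya tries up to $n$ partitions of the variables and keeps the best layered least squares step. We ask how close this comes to optimal path following, and whether other partitions would do better. Let $S$ be the least number of segments of a polygonal curve that reaches optimality within a fixed $\ell_2$-neighborhood of the path of centers. We prove that the algorithm, run with the longest admissible step sizes, takes $O(n(\log n+\log\log(2+\bar\chi_A))\,S)$ iterations. We then construct instances with $S=O(1)$ and $\bar\chi_A\ge 2^n$ on which every layered-step method in an $\ell_2$-neighborhood needs $\Omega(n(\log n+\log\log\bar\chi_A))$ iterations. This holds even with a free choice among all ordered partitions, provided that each corrector ends with a full Newton step. For arbitrary correctors, an instance with four variables needs $\log\log\bar\chi_A-O(1)$ iterations.

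*Keywords:* Linear programming; Layered-step interior-point method; Straight line complexity; Lower bounds

## 1. Introduction

Vavasis and Ye [1] used layered least squares (LLS) directions to solve a linear program in $O(n^{3.5}\log(n+\bar\chi_A))$ iterations, where $\bar\chi_A$ is a condition number of the coefficient matrix. An LLS direction is determined by an ordered partition of the variables into layers, and their choice of the partition requires knowledge of $\bar\chi_A$. Megiddo, Mizuno and Tsuchiya [2] avoided this by trying every partition that some value of $\bar\chi_A$ could produce and keeping the best step. We call their method the MMT algorithm. Other rules for choosing the layers were given by Monteiro and Tsuchiya [3] and by Dadush, Huiberts, Natura and Végh [4]. The latter obtained $O(n^{2.5}\log n\,\log(n+\bar\chi_A^*))$ iterations, where $\bar\chi^*_A$ is the infimum of $\bar\chi_A$ over column scalings.

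A path-following method can also be judged instance by instance. Its trajectory is a polygonal curve in a neighborhood of the path of centers, so the least number of segments of such a curve bounds its number of steps from below. This *straight line complexity* can be exponential [5]. Allamigeon, Dadush, Loho, Natura and Végh [6] replaced layers by general subspaces and came within a factor $O(n^{1.5}\log n)$ of it, even for wide neighborhoods. Dadush, Ma, Natura and Végh [7] showed that the trust region method of Lan, Monteiro and Tsuchiya [8] comes within a constant factor in the $\ell_2$-neighborhood.

Both results use directions outside the LLS family. They do not tell us what the rule of [2] achieves, or what it would achieve if its $n$ candidates were replaced by all ordered partitions. We answer these two questions for $\ell_2$-neighborhoods. Put
$$\ell(A)=\log n+\log\log(2+\bar\chi_A).$$

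* With the longest admissible step sizes, the MMT algorithm is within a factor $O(n\,\ell(A))$ of the straight line complexity on every instance (Theorem 1).
* No rule for choosing layers gives an iteration bound in terms of $n$ alone. Four variables suffice to force $\log\log\bar\chi_A-O(1)$ iterations (Theorem 2).
* With Newton correctors, no rule for choosing layers improves the worst-case factor $n\,\ell(A)$ by more than a constant (Theorem 3). The instances have $\bar\chi_A\ge2^n$ and bounded straight line complexity.

In this worst-case sense, the $n$ candidates of [2] are as good as all ordered partitions. To our knowledge, neither the instance-wise bound nor a separation valid for all choices of layers was known.

The upper bound uses three earlier ideas. The polarization of a straight segment, and its division at no more than $n$ critical values, are from [6]. Quadratic convergence of affine scaling steps along straight parts of the path was exploited in [9], where the resulting double logarithm involves the ratio of duality gaps. The closeness of LLS and affine scaling directions for well-separated layers underlies [1,3]. The new step is Lemma 3, which shows that one of the MMT candidates reaches the next critical value up to a constant factor.

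## 2. Layered least squares step

Let $A$ be an $m\times n$ matrix of rank $m$, with $1\le m<n$. We consider the pair
$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
assume that it has an interior feasible point, and omit $y$ from the notation. Products, quotients and functions of vectors are taken componentwise, $e$ is the vector of ones, and logarithms have base 2. We use the characterization [10]
$$\bar\chi_A=\max\{\|A_{\mathcal B}^{-1}A\|:\ \mathcal B\text{ is a basis}\}.\tag{1}$$
For $\beta\in(0,1)$ and a *level* $\mu\ge 0$, let
$$\mathcal N(\beta,\mu)=\{(x,s)\text{ feasible}:\ \|xs-\mu e\|\le\beta\mu\}.$$
Unless stated otherwise, constants depend only on the widths of the neighborhoods involved. We write $f\asymp g$ if each side is at most a constant times the other, componentwise.

**Lemma 1.** *Let $(x,s),(x',s')\in\mathcal N(\beta,\mu)$ with $\mu>0$. Then $x'\asymp x$, $s'\asymp s$, and $\|x'/x-e\|+\|s'/s-e\|=O(1)$.*

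**Proof.** This is a standard proximity estimate. Put $w=xs/\mu$, $w'=x's'/\mu$, $\phi=x'/x$ and $\psi=s'/s$. From $(x-x')^T(s-s')=0$ we get
$$\sum_iw_i(\sqrt{\phi_i}-\sqrt{\psi_i})^2=\|\sqrt w-\sqrt{w'}\|^2=O(1).$$
Since $\phi\psi=w'/w\asymp e$, it follows that $\phi\asymp e\asymp\psi$. Hence both $\log\phi-\log\psi$ and $\log\phi+\log\psi$ have norm $O(1)$. □

Let $(x,s)\in\mathcal N(\beta,\mu)$ with $\mu>0$, and put $\delta=\sqrt{\mu s/x}$. Let $J=(J_1,\dots,J_p)$ be an ordered partition of $\{1,\dots,n\}$. The LLS direction $(\Delta x,\Delta s)$ is defined by two lexicographic minimizations:

* $\Delta x\in\ker A$ minimizes $\|(\delta(x+\Delta x))_{J_k}\|$ in the order $k=p,\dots,1$;
* $\Delta s\in\operatorname{Im}A^T$ minimizes $\|((s+\Delta s)/\delta)_{J_k}\|$ in the order $k=1,\dots,p$.

For $p=1$ this is the affine scaling direction.

We introduce the scaled quantities
$$\omega=\sqrt{xs/\mu},\qquad W=\{\delta f:f\in\ker A\},\qquad u=-\delta\Delta x/\mu\in W,\qquad v=-\Delta s/\delta\in W^\perp .$$
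They satisfy
$$(x+a\Delta x)(s+a\Delta s)=\mu(\omega-au)(\omega-av).\tag{2}$$
Let $W_k$ consist of the restrictions to $J_k$ of the vectors in $W$ that vanish on the layers after $J_k$. Its orthogonal complement consists of the restrictions to $J_k$ of the vectors in $W^\perp$ that vanish on the layers before $J_k$. With $W_J=W_1\times\dots\times W_p$, the optimality conditions of the least squares problems are
$$\omega-u\in W_J^\perp,\qquad \omega-v\in W_J.\tag{3}$$

Write $\bar x=x+\Delta x$ and $\bar s=s+\Delta s$. By (3), $\bar x^T\bar s=0$, so a step of size $a$ multiplies the duality gap by $1-a$. In unscaled form, (3) reads as follows.

**Proposition 1.** *For every $k$ there is $\sigma^k\in\operatorname{Im}A^T$ that equals $s\bar x/x$ on $J_k$ and vanishes on the earlier layers. There is also $\xi^k\in\ker A$ that equals $x\bar s/s$ on $J_k$ and vanishes on the later layers.*

## 3. Algorithms and results

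### 3.1. Layered-step methods

Fix $0<\beta_1<\beta_2<1$. For an LLS direction at $(x,s)\in\mathcal N(\beta_1,\mu)$, call a step size $\alpha\in[0,1]$ *admissible* if
$$(x,s)+a(\Delta x,\Delta s)\in\mathcal N(\beta_2,(1-a)\mu)\qquad\text{for all }a\in[0,\alpha].$$
Only the norm inequality has to be checked, since nonnegativity then follows by continuity.

**Definition 1.** A *layered-step method* starts at a point of $\mathcal N(\beta_1,\mu^0)$ and repeats the following iteration.

*Step 1 (predictor):* Choose any ordered partition and any admissible step size $\alpha$ for its LLS direction. If $\alpha=1$, stop with an optimal solution.

*Step 2 (corrector):* Replace $\mu$ by $(1-\alpha)\mu$, and choose the next iterate in $\mathcal N(\beta_1,\mu)$.

The method is *$L$-centered* if every point produced by Step 2 satisfies $\|xs-\mu e\|_1\le L\mu$.

The choices may depend on the whole instance and need not be efficiently computable.

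The usual correctors are $L$-centered. A full Newton step $(\Delta x',\Delta s')$ from $(x',s')\in\mathcal N(\beta_2,\mu)$ towards the center at level $\mu$ leaves the error $\Delta x'\Delta s'$. By orthogonality of $\Delta x'$ and $\Delta s'$,
$$\|\Delta x'\Delta s'\|_1\le\frac12\Big\|\frac{\mu e-x's'}{\sqrt{x's'}}\Big\|^2\le\frac{\beta_2^2}{2(1-\beta_2)}\,\mu .$$

For $\bar g\ge1$, the *threshold partition* is obtained by sorting the $\delta_i$ in nondecreasing order and starting a new layer at each consecutive ratio above $\bar g$. There are at most $n$ threshold partitions, and the one-layer partition is among them.

By the *MMT algorithm* we mean the layered-step method that takes the largest admissible step over all threshold partitions. In [2] the step sizes are taken from the rule of [1]. We use instead the longest-step rule of Mizuno, Todd and Ye [11]. Our lower bounds allow any admissible step sizes.

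### 3.2. Main results

**Definition 2.** For $\beta\in(0,1)$, let $S_\beta$ be the least number of segments of a polygonal curve in $(x,s,\mu)$-space such that $(x,s)\in\mathcal N(\beta,\mu)$ at every point, and $\mu$ goes from $\mu^0$ to $0$ without increasing.

**Theorem 1.** *Fix $\beta\in(0,1)$. On every instance and with any corrector, the MMT algorithm stops within $O(n\,\ell(A)\,S_\beta)$ iterations.*

The algorithm of [6] traces a curve as in Definition 2, for a fixed $\beta<1$, with $O(\binom nm n^{1.5}\log n)$ segments [6, Theorem 1.6]. For minimum-cost generalized flow problems the number of its segments is polynomial in $n$ [12]. This gives the following.

**Corollary 1.** *For fixed $n$, the MMT algorithm takes $O(\log\log(2+\bar\chi_A))$ iterations. On minimum-cost generalized flow problems, started in $\mathcal N(\beta_1,\mu^0)$, it takes $n^{O(1)}\log\log(2+\bar\chi_A)$ iterations.*

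The double logarithm cannot be removed.

**Theorem 2.** *There are instances with $m=2$, $n=4$ and arbitrarily large $\bar\chi_A$, and a level $\mu^0$, from which every layered-step method needs at least $\log\log\bar\chi_A-O(1)$ iterations.*

For $L$-centered methods, the whole factor in Theorem 1 is necessary.

**Theorem 3.** *Fix $\beta\in(0,1)$ and $L\ge0$. For infinitely many $n$ and every integer $T\ge2^n$, there are an instance with $m=n/2$ and $T\le\bar\chi_A\le T^{O(n^2)}$, and a level $\mu^0$, such that*

(i) *$S_\beta=O(1)$;*

(ii) *every $L$-centered layered-step method started at level $\mu^0$ needs $\Omega(n\,\ell(A))$ iterations.*

*The constants depend only on $\beta,\beta_1,\beta_2$ and $L$.*

## 4. Traversing a straight segment in $O(n\,\ell(A))$ iterations

In this section we prove Theorem 1. Fix one segment of a curve as in Definition 2. Let its endpoints be $(x^0,s^0)$ at level $\nu$ and $(x^1,s^1)$ at level $\nu'<\nu$. It suffices to show that $O(n\,\ell(A))$ iterates have their level in $(\nu',\nu]$.

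Let $P$ be the orthogonal projection onto $W$. For the affine scaling direction we have $u=P\omega$ and $v=\omega-u$, so the right side of (2) is $\mu((1-a)\omega^2+a^2uv)$. Thus $\alpha$ is admissible whenever
$$\alpha^2\|uv\|\le(\beta_2-\beta_1)(1-\alpha).\tag{4}$$
Since $\|uv\|\le2n$, the MMT algorithm reduces $\mu$ by any factor $O(n)$ in $O(\sqrt n\log n)$ iterations.

Put $\tau=\nu'/\nu$ and $\kappa=(1-\beta)/8$. By the last remark, we may assume $\tau<\min\{\kappa^2,1/n\}$, and we need only count the iterates with level in $(\sqrt n\,\nu',\ \nu/\sqrt n]$.

### 4.1. Critical values

Put $\phi=x^1/x^0$ and $\psi=s^1/s^0$. At the point of the segment that gives weight $a$ to $(x^0,s^0)$, the product of the primal and dual vectors is
$$a^2x^0s^0+a(1-a)x^0s^0(\phi+\psi)+(1-a)^2x^1s^1 .$$
Its entries lie between $(1-\beta)a\nu$ and $2\nu$. The upper bound at $a=1/2$ gives $\phi_i+\psi_i=O(1)$. The lower bound at $a=\kappa$ gives
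$$2\kappa(\phi_i+\psi_i)\ge 8\kappa^2-2\kappa^2-2\tau\ge4\kappa^2.$$
Moreover, $\phi_i\psi_i=O(\tau)$.

Let $B=\{i:\phi_i\ge\psi_i\}$, and let $N$ be its complement. On $B$ we have $\phi_i\asymp1$ and $\psi_i=O(\tau)$, and on $N$ the roles are reversed. Hence the primal variables in $B$ and the dual variables in $N$ vary only by constant factors along the segment. By Lemma 1, every iterate with level $\mu\in(\nu',\nu]$ satisfies
$$x_B\asymp x_B^0,\qquad s_N\asymp s^0_N,\qquad x_N\asymp\mu/s^0_N,\qquad s_B\asymp\mu/x^0_B.\tag{5}$$

On $\ker A$ consider the quadratic forms
$$Q_B(f)=\|f_B/x^0_B\|^2,\qquad Q_N(f)=\|s^0_Nf_N\|^2.$$
Their sum is positive definite, so some basis of $\ker A$ is orthogonal for both. To each vector $f$ of this basis we assign the *critical value* $(Q_N(f)/Q_B(f))^{1/2}\in[0,\infty]$. Exchanging $x$ with $s$, $B$ with $N$, and $\ker A$ with $\operatorname{Im}A^T$ gives $m$ further critical values.

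These $n$ values cut $(\sqrt n\,\nu',\nu/\sqrt n]$ into at most $n+1$ intervals. Fix one of them, $(\lambda_-,\lambda_+]$, and an iterate with level $\mu$ in it. Put
$$\eta=\mu/\lambda_+,\qquad \varepsilon=\lambda_-/\mu .$$

**Lemma 2.** (a) *Every $z\in W$ is a sum $z^++z^-$ of vectors in $W$ with*
$$\|z^\pm\|=O(\|z\|),\qquad\|z^+_B\|=O(\eta)\|z^+\|,\qquad\|z^-_N\|=O(\varepsilon)\|z^-\|.$$
(b) *There is $\tilde u\in W$ with $\|\tilde u_B\|=O(\eta)$ and $\|(\omega-\tilde u)_N\|=O(\varepsilon)$.*

*Both statements also hold for $W^\perp$, with $B$ and $N$ exchanged.*

**Proof.** Write $z=\omega f/x$ with $f\in\ker A$. By (5),
$$\|z_B\|^2\asymp Q_B(f),\qquad \|z_N\|^2\asymp Q_N(f)/\mu^2.$$
Expand $f$ in the basis above. Put the terms with critical value at least $\lambda_+$ into $z^+$, and the remaining terms, whose critical values are at most $\lambda_-$, into $z^-$. Orthogonality for both forms gives (a).

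For (b), let $\hat x$ be the primal point of the segment at level $\mu$, and let
$$f=\mu(x^0-x^1)/(\nu-\nu')\in\ker A.$$
Then $\hat x-f=(\nu x^1-\nu'x^0)/(\nu-\nu')$. By (5), $|f_i|/x_i=O(\mu/\nu)$ on $B$, and $|\hat x_i-f_i|/x_i=O(\nu'/\mu)$ on $N$.

By Lemma 1, the vector $z=\omega(x-\hat x)/x\in W$ has norm $O(1)$. Take $\tilde u=\omega f/x+z^+$, so that $\omega-\tilde u=\omega(\hat x-f)/x+z^-$. Then
$$\|\tilde u_B\|=O(\sqrt n\,\mu/\nu+\eta)=O(\eta),\qquad \|(\omega-\tilde u)_N\|=O(\sqrt n\,\nu'/\mu+\varepsilon)=O(\varepsilon).$$
The dual statements are symmetric. □

Let $\Pi$ be the projection that sets the coordinates in $B$ to zero. Part (a) gives
$$\operatorname{dist}(\Pi z,W)=\operatorname{dist}((I-\Pi)z,W)=O(\eta+\varepsilon)\|z\|\qquad(z\in W).\tag{6}$$
Since $P\omega-\Pi\omega=P(I-\Pi)\omega-(I-P)\Pi\omega$, part (b) and its dual give
$$\|P\omega-\Pi\omega\|=O(\eta+\varepsilon).\tag{7}$$

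For the affine scaling direction, the vector in (7) is $(u_B,-v_N)$. Hence all entries of $u$ and $v$ are $O(1)$, and $\|uv\|=O(\eta+\varepsilon)$. By (4), there are constants $c_1>0$ and $C\ge1$ such that the next level $\mu^+$ satisfies
$$\mu^+\le\mu\min\{1-c_1,\ C(\eta+\varepsilon)\}.\tag{8}$$

### 4.2. A threshold partition reaches the next critical value

The term $\eta$ in (8) limits affine scaling to quadratic convergence. Once $\eta$ and $\varepsilon$ are small enough, a layered step removes this term.

**Lemma 3.** *Let $C_1$ be a sufficiently large constant, $\bar g=C_1n^2\bar\chi_A$ and $G=\bar g^{\,n+2}$. If $\eta,\varepsilon\le1/G$, then the threshold partition $J$ for $\bar g$ has an admissible step size with $1-\alpha=O(\varepsilon)$.*

**Proof.** The constants hidden below do not depend on $C_1$. Let $P_J$ be the orthogonal projection onto $W_J$.

*The projections $P$ and $P_J$ are close.* Choose a basis $\mathcal B$ greedily, scanning the columns in the sorted order of $\delta$. Let $\mathcal B'$ be its complement and $\bar A=A_{\mathcal B}^{-1}A$. Suppose $\bar A_{ij}\ne0$ with $i\in\mathcal B$ and $j\in\mathcal B'$. Then $i$ precedes $j$, so $\delta_i\le\delta_j$. Applying (1) before and after a pivot on this entry gives
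$$1/\bar\chi_A\le|\bar A_{ij}|\le\bar\chi_A.$$

Put $H_{ij}=\delta_i\bar A_{ij}/\delta_j$ for $i\in\mathcal B$ and $j\in\mathcal B'$. Let $\hat H$ be obtained from $H$ by zeroing the entries whose indices lie in different layers. Since $H$ is block triangular with respect to the layers,
$$W=\{z:z_{\mathcal B}=-Hz_{\mathcal B'}\},\qquad W_J=\{z:z_{\mathcal B}=-\hat Hz_{\mathcal B'}\}.$$
We have $\|H\|\le n\bar\chi_A$ and $\|H-\hat H\|\le n\bar\chi_A/\bar g=1/(C_1n)$. So a unit vector of either space is within $1/(C_1n)$ of the other space. As $P-P_J=P(I-P_J)-(I-P)P_J$, this yields
$$\|P-P_J\|\le2/(C_1n).\tag{9}$$

*The projections $P_J$ and $\Pi$ commute.* Suppose $\hat H_{ij}\ne0$, with one of $i,j$ in $B$ and the other in $N$. As $i$ and $j$ share a layer,
$$|H_{ij}|\ge1/(\bar\chi_A\,\bar g^{\,n-1}).$$
Let $z\in W$ have $z_j=1$ and all other coordinates in $\mathcal B'$ zero. Then $\|z\|\le2n\bar\chi_A$. Let $z'$ be whichever of $\Pi z$ and $(I-\Pi)z$ retains coordinate $i$. Since $z'_{\mathcal B'}=0$, (6) gives
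$$|H_{ij}|\le\|z'_{\mathcal B}+Hz'_{\mathcal B'}\|\le2n\bar\chi_A\operatorname{dist}(z',W)=O(n^2\bar\chi_A^2/G).$$
For large $C_1$ the two bounds are incompatible. Thus no entry of $\hat H$ links $B$ with $N$. It follows that $\Pi W_J\subseteq W_J$, and so $P_J\Pi=\Pi P_J$.

*The residual is $O(\varepsilon)$.* Let $(u,v)$ be the scaled LLS direction for $J$. By (3), $P_Ju=P_J\omega$, and therefore
$$u-P\omega=(P-P_J)(u-\omega).$$
Also $\|u-\omega\|\le\|u-P\omega\|+\sqrt{2n}$. By (9) we get $\|u-P\omega\|=O(1/C_1)$, and then by (7),
$$\|u-\Pi\omega\|=O(1/C_1).\tag{10}$$

In particular, $z=u-\tilde u\in W$ has norm $O(1)$. By commutation, $P_J\Pi z=P_J\Pi(\omega-\tilde u)$, which has norm $O(\varepsilon)$. Split $z$ as in Lemma 2(a), and note that $z^+=\Pi z+(I-\Pi)z^+-\Pi z^-$. We obtain
$$\|z^+\|\le\|(P-P_J)z^+\|+\|P_Jz^+\|\le O(1/C_1+\eta)\|z^+\|+O(\varepsilon).$$
For large $C_1$ this gives $\|z^+\|=O(\varepsilon)$. Hence $\|z_N\|=O(\varepsilon)$ and $\|(\omega-u)_N\|=O(\varepsilon)$.

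The same argument applies to $v$, with $I-P$, $I-P_J$ and $I-\Pi$. Together with (10), we have
$$\|u_B\|+\|v_N\|=O(1/C_1),\qquad\|(\omega-u)_N\|+\|(\omega-v)_B\|=O(\varepsilon).$$

*The step size.* On $N$ use the identity
$$(\omega-au)(\omega-av)-(1-a)\omega^2=-a(1-a)\omega v+a(\omega-u)(\omega-av),$$
and on $B$ the same identity with $u$ and $v$ exchanged. The left side then has norm $O((1-a)/C_1+\varepsilon)$. For large $C_1$, this is at most $(\beta_2-\beta_1)(1-a)$ as long as $1-a$ is at least a suitable constant times $\varepsilon$. The lemma follows from (2). □

### 4.3. Counting the iterations

**Proof of Theorem 1.** Enlarge $C$ in (8) so that Lemma 3 gives $\mu^+\le C\lambda_-$. Consider the iterates with level in $(\lambda_-,\lambda_+]$. By the constant contraction in (8), only $O(1)$ of them have $\eta>1/(4C)$ or $\mu\le2C\lambda_-$. Each of the others falls into one of three cases.

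1. If $\eta\le\varepsilon$, then $\mu^+\le2C\lambda_-$ by (8).
2. If $\varepsilon<\eta\le1/G$, then $\mu^+\le C\lambda_-$ by Lemma 3.
3. If $\eta>\max\{\varepsilon,1/G\}$, then (8) gives $2C\mu^+/\lambda_+\le(2C\eta)^2$, where $2C\eta\le1/2$.

Cases 1 and 2 together occur at most once. Case 3 occurs $O(\log\log G)=O(\ell(A))$ times. There are at most $n+1$ intervals for each segment, and the theorem follows. □

## 5. Instances on which no partition helps

We first record what a long step must look like when the variables in a set $B$ stay of order one and the others are of order $\mu$.

**Lemma 4.** *Let $(B,N)$ be a partition of the indices, and let $\mathcal I\subseteq(0,1]$ be an interval. Suppose that, for each $\mu\in\mathcal I$, some point of $\mathcal N(\beta_2,\mu)$ has all entries of $x_B$ and $s_N$ in $[1/2,2]$. There are $\tau_0\in(0,1/2]$ and $\Gamma\ge1$, depending only on $\beta_2$, with the following property. If an admissible LLS step goes from level $\mu\in\mathcal I$ to level $\tau\mu\in\mathcal I$, and $\tau\le\tau_0$, then*

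(a) *$\bar x_B>0$, and the entries of $\bar x_N$ and $\bar s_B$ have absolute value at most $\Gamma\tau\mu$;*

(b) *the entries of $(s\bar x/x)_B$ and $(x\bar s/s)_N$ lie in $[\mu/\Gamma,\Gamma\mu]$;*

(c) *the entries of $(s\bar x/x)_N$ and $(x\bar s/s)_B$ have absolute value at most $\Gamma\tau$.*

**Proof.** Let $(x',s')$ be the end of the step. By Lemma 1, the entries of $x_B,s_N,x'_B,s'_N$ are $\asymp1$, those of $x_N,s_B$ are $\asymp\mu$, and those of $x'_N,s'_B$ are $\asymp\tau\mu$. Now use
$$\bar x=\frac{x'-\tau x}{1-\tau},\qquad\bar s=\frac{s'-\tau s}{1-\tau}.\tag{11}$$
□

Shortening an admissible step keeps it admissible. So, to show that every step ends above a given level, it suffices to exclude steps that end exactly at that level.

### 5.1. Four variables

**Proof of Theorem 2.** For small $t>0$, take
$$A=\begin{pmatrix}1&1&1&1\\ t&-t&1&-1\end{pmatrix},\qquad b=\begin{pmatrix}2\\3t\end{pmatrix},\qquad c=(0,0,1,1)^T .$$
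By (1), $\bar\chi_A\asymp1/t$. Let $B=\{1,2\}$ and $N=\{3,4\}$. For a small constant $\mu^0$ and a large constant $C$, the point
$$x=(1-\mu,\ 1-\mu,\ \mu+\tfrac32t,\ \mu-\tfrac32t),\qquad s=(\mu,\ \mu,\ 1+\mu,\ 1+\mu)$$
shows that Lemma 4 applies with $\mathcal I=[Ct,\mu^0]$. All $\sigma\in\operatorname{Im}A^T$ and $\xi\in\ker A$ satisfy
$$\sigma_1+\sigma_2=\sigma_3+\sigma_4,\qquad\sigma_1-\sigma_2=t(\sigma_3-\sigma_4),\tag{12}$$
$$\xi_3+\xi_4=-(\xi_1+\xi_2),\qquad\xi_3-\xi_4=-t(\xi_1-\xi_2).\tag{13}$$

Consider a step as in Lemma 4, for an arbitrary partition. Let $J_k$ be the last layer that meets $B$, and $J_l$ the first layer that meets $N$.

Suppose $l>k$. Then the primal minimization treats all of $N$ before $B$. Since $Ax=b$ has a solution with $x_N=0$, we get $\bar x_N=0$. This forces $\bar x_2=-1/2$, contrary to (a). Hence $l\le k$.

Take $\sigma=\sigma^k$ from Proposition 1. Each of $\sigma_1,\sigma_2$ is zero or $\asymp\mu$, and at least one is nonzero. As $l\le k$, at least one of $\sigma_3,\sigma_4$ is $O(\tau)$. By (12), all entries of $\sigma$ are $O(1)$, and so $|\sigma_1-\sigma_2|=O(t)$. For large $C$, neither $\sigma_1$ nor $\sigma_2$ can then be zero. Thus $B\subseteq J_k$. The same argument with $\xi^l$ and (13) gives $N\subseteq J_l$.

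Now both $\sigma_3$ and $\sigma_4$ are $O(\tau)$, so (12) gives $\mu=O(\tau)$. Hence, for a small constant $c_2>0$, every step from a level $\mu\le\mu^0$ with $c_2\mu^2\ge Ct$ ends above $c_2\mu^2$. By induction, the level after $i$ iterations is at least $(c_2\mu^0)^{2^i}/c_2$, as long as this number is at least $Ct$. At least $\log\log(1/t)-O(1)$ iterations are therefore needed. □

Row operations and positive column scalings do not affect layered-step methods. They turn this instance into a generalized flow problem with two nodes and four parallel arcs. So the double logarithm is also needed in the second part of Corollary 1.

### 5.2. Many small turns along a nearly straight path

For Theorem 3 we build a path with $K=\Omega(n)$ turns, each of size about $1/\sqrt K$, at widely separated levels. The turns are in orthogonal directions, so one segment can pass a constant fraction of them. The directions are chosen to meet two further requirements. No long LLS step may split $B$ or $N$, and a centering error that is bounded in $\ell_1$ must not be able to conceal a turn.

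We first fix the constants. Let $C'$ be the bound in Lemma 1 for width $\beta_2$. Put
$$C_0=2C'+1,\qquad M=19C_0^2,\qquad\beta_0=\min\{\beta,\beta_1\}.$$
With $\Gamma$ from Lemma 4, choose an integer $R$ such that
$$2R>\Gamma^2,\qquad M\sqrt{\frac3{2R+1}}\le\frac{\beta_0}4,\qquad\sqrt{M(2R+1)}\ge2\sqrt3\,\big(L+(C_0+\sqrt M)^2\big).\tag{14}$$
From here on, constants may also depend on $L$. Let $K$ be a sufficiently large power of two, and put
$$d=K(2R+1),\qquad n=2d,\qquad t=1/T\le2^{-n},\qquad\theta=\sqrt{M/K}.$$

Let $g_1,\dots,g_K\in\{\pm1\}^K$ be the rows of a Hadamard matrix, and let $\rho=(-R,-R+1,\dots,R)$. Define vectors in $\mathbb R^d$ by
$$h_0=\frac e{\sqrt d},\qquad h_j=\frac{g_j\otimes\rho}{\sqrt K\,\|\rho\|}\quad(1\le j\le K).$$
They are orthonormal. Since $\|\rho\|^2\ge R^2(2R+1)/3$, they satisfy $\|h_j\|_\infty\le\sqrt{3/d}$. Let $V$ be their span, and put
$$\Lambda=\sum_{j=0}^Kt^jh_jh_j^T,\qquad r_j=\theta\sum_{i=1}^jh_i\quad(0\le j\le K).$$
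Then $\Lambda e=e$ and $\|r_j\|\le\sqrt M$. By (14), $\|r_j\|_\infty\le\theta K\sqrt{3/d}\le\beta_0/(4\sqrt M)$.

The instance has variables $x_B,x_N\in\mathbb R^d$:
$$\text{minimize}\quad e^Tx_N\qquad\text{subject to}\quad\Lambda x_B+x_N=\Lambda(e+r_K),\quad x\ge0.\tag{15}$$
Thus $A=(\Lambda\ \ I)$, and the dual equations reduce to $s_B=\Lambda(s_N-e)$. We start at level $\mu^0=\sqrt t$.

**Lemma 5.** *We have $T\le\bar\chi_A\le T^{O(n^2)}$, and hence $\ell(A)\asymp\log\log T$.*

**Proof.** With $q=d\|\rho\|^2T^K$, the matrix $qA$ is integral. So every basis matrix has determinant at least $q^{-d}$ in absolute value. Since $\|A\|\le\sqrt2$, (1) gives $\bar\chi_A\le(\sqrt2\,q)^d=T^{O(n^2)}$.

The matrix $\Lambda$ has a nonsingular submatrix of order $K+1$, whose least singular value is at most $t^K$. After pivoting on this submatrix, its inverse appears in the tableau, so $\bar\chi_A\ge T$. The last claim uses $\log T\ge n$. □

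**Proof of Theorem 3(i).** Put $\nu_j=t^{j+1/2}$ for $0\le j<K$, and $\nu_K=0$. For $0\le i\le j\le K$ and $\mu\in[\nu_j,\nu_i]$, define the point $Z^{ij}(\mu)$ by
$$x_B=(1-\mu)e+r_j,\qquad x_N=\mu e+\Lambda(r_K-r_j),$$
$$s_B=\mu(e-r_i),\qquad s_N=(1+\mu)e-\mu\Lambda^\dagger r_i,$$
where $\Lambda^\dagger$ is the pseudoinverse. This point is affine in $\mu$ and satisfies the primal and dual equations. On the stated range,
$$\|\Lambda(r_K-r_j)\|\le\mu\sqrt{Mt},\qquad\mu\|\Lambda^\dagger r_i\|\le\sqrt{Mt},\qquad\mu\|e\|\le\sqrt{dt}.$$
For large $K$ the point is therefore nonnegative, with the entries of $x_B$ and $s_N$ in $[1/2,2]$. Moreover,
$$\|xs-\mu e\|\le\mu\big(\|r_j-r_i\|+\|r_ir_j\|+O(\sqrt{dt})\big)\le\mu\big(\theta\sqrt{j-i}+\beta_0/2\big).$$
Consequently,
$$Z^{ij}(\mu)\in\mathcal N(\beta_0,\mu)\qquad\text{whenever}\quad j-i\le\beta_0^2K/(4M).\tag{16}$$

Divide $[0,K]$ into $O(1)$ consecutive intervals $[i,j]$ with integer endpoints that satisfy (16). For each of them take the segment $Z^{ij}(\mu)$, $\mu\in[\nu_j,\nu_i]$. Join two consecutive segments at their common level by
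$$Z^{ij}(\nu_j)\ \to\ Z^{jj}(\nu_j)\ \to\ Z^{jj'}(\nu_j).$$
The first move changes only $s$, and the second only $x$. The product $xs$ is affine along each move, so both stay in $\mathcal N(\beta_0,\nu_j)$. Hence $S_\beta=O(1)$. □

The points $Z^{j-1,j}(\mu)$ show that Lemma 4 applies with $\mathcal I=(0,\mu^0]$. By Lemma 1 they also show that every $(x,s)\in\mathcal N(\beta_2,\mu)$ with $0<\mu\in[\nu_j,\nu_{j-1}]$ satisfies
$$\|x_B-e-r_j\|\le C_0,\qquad\|s_B/\mu-e+r_{j-1}\|\le C_0.\tag{17}$$

### 5.3. Every layered-step method slows down at the turns

**Lemma 6.** *For the instance (15), suppose an admissible LLS step goes from level $\mu\le\mu^0$ to level $\tau\mu\ge\nu_{K/2}$, with $\tau\le\tau_0$. Then its partition has only one layer.*

**Proof.** We first claim that a vector of $V$ with all entries in $\{0\}\cup[\mu/\Gamma,\Gamma\mu]$ is either zero or has no zero entry.

A vector of $V$ consists of $K$ arithmetic progressions of length $2R+1$, all with the same middle term. A nonzero, nonnegative progression that contains a zero has the form $0,a,2a,\dots,2Ra$, up to reversal. This is excluded by $2R>\Gamma^2$. So a zero entry forces its whole progression to vanish. The common middle term is then zero, and all the progressions vanish. This proves the claim.

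We have
$$\operatorname{Im}A^T=\{\sigma:\sigma_B=\Lambda\sigma_N\},\qquad\ker A=\{\xi:\xi_N=-\Lambda\xi_B\}.$$
Let $J_k$ be the last layer that meets $B$, and $J_l$ the first layer that meets $N$. By Proposition 1 and Lemma 4(b), the claim applies to the nonzero vectors $\sigma^k_B$ and $\xi^l_N$ of $V$. It gives $B\subseteq J_k$ and $N\subseteq J_l$.

If $l<k$, then $\sigma^k_N=0$. This gives $\sigma^k_B=0$, a contradiction.

If $l>k$, then $\bar x_N=0$, because (15) has a solution with $x_N=0$. Hence $\Lambda\bar x_B=\Lambda(e+r_K)$. Let $F$ be the orthogonal projection onto the span of the $h_j$ with $j>K/2$. Then
$$\|F\bar x_B\|=\|Fr_K\|=\sqrt{M/2}>3C_0.$$
On the other hand, (17) gives $\|Fx_B\|\le C_0$ at both ends of the step, so (11) gives $\|F\bar x_B\|\le3C_0$. This is again a contradiction, and so $k=l$. □

**Lemma 7.** *There is a constant $c_3\in(0,\tau_0]$ such that the following holds with $\gamma=c_3/n$. Suppose an admissible LLS step goes from $(x,s)$ at level $\mu\le\mu^0$ to level $\tau\mu\ge\nu_{K/2}$. Then $\tau>\gamma\mu$. If also $\|xs-\mu e\|_1\le L\mu$, then*
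$$\tau>\gamma\min\{\mu/t^j,\ t^j/\mu\}\qquad\text{for all }1\le j\le K.\tag{18}$$

**Proof.** We may assume $\tau\le\tau_0$. By Lemma 6 the direction is the affine scaling direction. So $\sigma=s\bar x/x\in\operatorname{Im}A^T$, $\xi=x\bar s/s\in\ker A$, and $\bar x/x+\bar s/s=e$. Consequently,
$$s_B=\bar s_B+\Lambda\sigma_N,\qquad x_N=\bar x_N-\Lambda\xi_B.$$
By Lemma 4(a) and (c),
$$|h_j^Ts_B|+|h_j^Tx_N|=O\big(\sqrt d\,\tau(\mu+t^j)\big)\qquad(0\le j\le K).\tag{19}$$
Since $h_0^Ts_B\asymp\sqrt d\,\mu$, the case $j=0$ gives the first assertion.

For $j\ge1$, primal feasibility says that $h_j^Tx_B=\theta-h_j^Tx_N/t^j$. With (19) this yields
$$h_j^T(x_B+s_B/\mu)\ge\theta-O\big(\sqrt d\,\tau\max\{\mu/t^j,\ t^j/\mu\}\big).\tag{20}$$

To bound the left side from above, use the identity
$$x_B+s_B/\mu=2e+(x_Bs_B/\mu-e)-(x_B-e)(s_B/\mu-e).$$
The first term on the right is orthogonal to $h_j$. The second has $\ell_1$-norm at most $L$. By (17) and the Cauchy–Schwarz inequality, the third has $\ell_1$-norm at most $(C_0+\sqrt M)^2$. So (14) gives
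$$h_j^T(x_B+s_B/\mu)\le\sqrt{3/d}\,\big(L+(C_0+\sqrt M)^2\big)\le\theta/2 .$$
Comparing this with (20) and using $\theta\ge1/\sqrt d$ gives (18). □

**Proof of Theorem 3(ii).** Consider a run that stops. For large $K$ we have $t<\gamma$. By the first assertion of Lemma 7, the first step ends above level $\gamma t>t^2$. All later iterates satisfy the $\ell_1$ condition.

Fix $j$ with $2\le j<K/2$, and note that $t^{j+1}>\nu_{K/2}$. Applying (18) to shortened steps gives two facts.

* A step from a level above $t^j$ ends above $\gamma t^j$.
* A step from a level $\mu\le t^j$ ends above $\gamma\mu^2/t^j$, provided this number is at least $t^{j+1}$.

By induction, the $i$th iterate with level at most $t^j$ has level above $\gamma^{2^i-1}t^j$, as long as $\gamma^{2^i-1}\ge t$. So the number of iterates with level in $(t^{j+1},t^j]$ is at least
$$\Big\lfloor\log\frac{\log T}{\log(1/\gamma)}\Big\rfloor\ \ge\ \tfrac12\log\log T-1 .$$
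The inequality holds for large $K$, because $\log(1/\gamma)=O(\log n)$ and $\log T\ge n$.

There are $K/2-2=\Omega(n)$ disjoint intervals of this kind. The run therefore has $\Omega(n\log\log T)$ iterations, which is $\Omega(n\,\ell(A))$ by Lemma 5. □

## 6. Concluding remarks

For layered-step methods with Newton correctors, the worst-case ratio between the number of iterations and the straight line complexity has order at least $n\,\ell(A)$. The MMT algorithm with longest steps attains this order. In contrast, the trust region method has a constant ratio [7]. A better choice of layers cannot close this gap.

Three questions remain.

First, Theorem 3 uses the $\ell_1$ bound on the centering error. With arbitrary correctors we obtain only the lower bound of Theorem 2. A corrector that deliberately moves off the center, in anticipation of later turns, might avoid the factor $n$.

Second, our instances have bounded $S_\beta$. We do not know whether the full factor $n\,\ell(A)$ can be incurred on each of many consecutive segments.

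Third, Theorem 3 requires $\bar\chi_A\ge2^n$. The exact ratio for well-conditioned matrices, such as those of network flow problems, is not determined by our results.
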